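# Separator-Based Pricing Relaxations of ng-Route Strength for Planar Arc Routing and Euclidean Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column-generation algorithms for capacitated routing commonly price ng-routes. With neighborhoods of $\Delta$ tasks, labeling keeps up to $2^\Delta$ labels per state. We obtain bounds at least as strong by a different kind of dynamic program. For the undirected capacitated arc-routing problem (CARP) on a planar network, we construct a relaxation that dominates every ng-route relaxation whose neighborhoods extend over at most $\rho$ blocks (faces). It is priced in $2^{O(\rho)}|E|^{O(1)}C^2$ time, where $C$ is the vehicle capacity. Neither the neighborhood size nor the route length enters the exponent. For capacitated vehicle routing in the Euclidean plane with $\Delta$-nearest neighborhoods, a dominating relaxation is priced in $2^{O(\sqrt\Delta)}n^{O(1)}C^2$ time. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors. In contrast, pricing the weaker ng-route relaxation exactly is strongly NP-hard already for $\rho=1$. These are worst-case results, and the polynomial factors are large.

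*Key words:* CARP, column generation, pricing problem, ng-routes, planar networks

## 1. Introduction

In the capacitated arc-routing problem (CARP), vehicles of limited capacity must serve a set of streets at minimum cost. Exact algorithms obtain their lower bounds by column generation. Because pricing elementary routes is strongly NP-hard, they permit some repeated services. Bode and Irnich (2012b) compared the available relaxations and arranged them in a hierarchy in which better bounds come with more expensive pricing. For the ng-route relaxation of Baldacci *et al.* (2011), every further task in a neighborhood can double the number of labels.

Two observations of Bode and Irnich lead to the present paper. First, pricing can be carried out on the street network itself. They use its sparsity to accelerate label extensions, which leaves the exponential factor untouched. Second, a CARP column does not depend on the order in which its edges are traversed, although labeling builds it in traversal order. We ask whether the structure of the network and the freedom of ordering can reduce the exponential factor.

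We show that they can, and we determine by how much.

1. On a planar network, the strength of all ng-neighborhoods of radius $\rho$ is available with an exponential factor $2^{O(\rho)}$, however many tasks they contain (Theorem 1). On a grid of required streets, the corresponding bound for labeling is $2^{\Theta(\rho^2)}$. Arbitrary reduced edge costs are allowed. Branching on followers is possible at an additional cost (Corollary 1).
2. For the Euclidean capacitated vehicle-routing problem (CVRP) with the usual $\Delta$-nearest neighborhoods, the factor $2^\Delta$ becomes $2^{O(\sqrt\Delta)}$ for every set of distinct points (Theorem 2).
3. Under the Exponential Time Hypothesis (ETH), neither exponent can be improved by more than a constant factor. Moreover, unless P = NP, the first result is false for the ng-route relaxation itself (Theorem 3). The stronger relaxation is the easier one.

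Section 2 reviews earlier work and fixes the notation. Section 3 develops the relaxations, and Section 4 states the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2. Column Generation with ng-Routes

Pricing on the sparse CARP network goes back to Letchford and Oukil (2009), and Bode and Irnich (2012a) turned it into a complete branch-and-price algorithm. Several authors have worked between elementary routes and ng-routes. The selective pricing of Desaulniers *et al.* (2019) rests on the fact that a valid bound only requires elementary routes to be accounted for, and we use the same freedom. Mandal *et al.* (2022) strengthen ng-routes with locally elementary pieces. You (2026) analyzes the choice of neighborhoods and saves exponentially many states when tasks are interchangeable. We know of no earlier method that attains the ng-route bound on general planar or Euclidean instances within the times given above.

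Our tools come from exact algorithms for planar problems. Dynamic programming over few layers is due to Baker (1994). Intervals of terminals were used for Steiner trees by Erickson *et al.* (1987) and by Bern and Bienstock (1991). The traveling-salesman problem is solvable in $2^{O(\sqrt n)}$ time on planar graphs (Dorn *et al.*, 2010) and in the Euclidean plane (de Berg *et al.*, 2023). From the last paper we take the idea of distance-based separators, and from Bodlaender *et al.* (2015) the rank-based pruning of partial solutions.

The exponents of these algorithms grow with the whole instance or with the whole set of terminals. The new step here is to cut an arbitrarily long route so that only the neighborhoods determine the exponent.

### 2.1. Notation and Definitions

A CARP instance has a connected undirected graph $G=(V,E)$, a depot, nonnegative costs, and required edges with positive integer demands. Every edge may be deadheaded. A Euclidean CVRP instance has a depot and $n$ customers at distinct points of the plane, positive integer demands, and unrounded Euclidean costs.

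The required edges or customers are the *tasks*, and they form the set $\mathcal T$. A *route* is a closed walk from the depot that serves at least one task and has load at most $C$, counting repeated services. It is *elementary* if no task is served twice. The *column* of a CARP route records how often each edge is served and deadheaded. Running times count arithmetic operations.

### 2.2. Master Program

For the CARP we use the master program (5)–(9) of Bode and Irnich (2012b). It has partitioning constraints, a fleet constraint, and cuts on the deadheading flows. Besides the route variables, it has one variable per edge for deadheading that edge back and forth. For the CVRP we use the set-partitioning linear program. In both cases, $z(\Omega)$ denotes the optimal value over a route set $\Omega$, and $\Omega^{\rm el}$ is the set of elementary routes.

### 2.3. ng-Route Relaxation

Each task $f$ has a neighborhood $N_f\subseteq\mathcal T$ with $f\in N_f$. A route with task sequence $(e_1,\dots,e_m)$ is an *ng-route* if, whenever $e_i=e_j$ and $i<j$, some $l$ with $i<l<j$ has $e_i\notin N_{e_l}$. These routes form the set $\Omega^{\rm ng}$.

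Bode and Irnich attach neighborhoods $N_v$ to nodes instead. Put $N_f=(N_u\cap N_v)\cup\{f\}$ for $f=\{u,v\}$. Then every ng-route in the above sense is feasible in their sense and is also 2-loop-free. It therefore suffices to treat neighborhoods of tasks.

## 3. Pricing Problem Relaxations

We look for a subset of $\Omega^{\rm ng}$ that does not depend on the dual prices and still represents all relevant elementary routes.

Routes are modeled as walks from a source $o$ to a sink $o'$ in a loopless digraph $D$. No arc enters $o$ or leaves $o'$. Some arcs serve a task, but none that enters $o'$ does. Arc costs add up to the reduced cost.

### 3.1. Stamps

A *stamp function* is a map $\varphi:\mathcal T\to\mathbb Z$. For a set $\Phi$ of stamp functions, the network $D_\Phi$ has the nodes $o$, $o'$, and $(v,\varphi)$ for all other nodes $v$ of $D$ and all $\varphi\in\Phi$. Every arc of $D$ is copied for each $\varphi$. In addition, an arc that serves $f$ may lead from $\varphi$ to any $\varphi'$ that agrees with $\varphi$ on $N_f$. An arc that serves $f$ and ends with stamp function $\varphi'$ carries the *token* $(f,\varphi'(f))$.

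**Lemma 1.** *An $o$–$o'$ walk in $D_\Phi$ with pairwise distinct tokens and load between $1$ and $C$ represents an ng-route.*

**Example 1.** *Let $N_a=N_b=\{a,b\}$ and $N_c=\{b,c\}$. When $c$ is served, the stamp of $a$ may change. The sequence $(a,b,c,a)$ can therefore use the tokens $(a,1),(b,1),(c,1),(a,2)$. The sequence $(b,c,b)$ always repeats a token.*

Distinctness of tokens does not refer to an order. Hence a route can be assembled from pieces that are scattered along it.

### 3.2. Pricing by Merging

A *frame* is a pair $(\Theta,\Pi)$ of a token set and a node set of $D_\Phi$. Let $P$ be a simple $o$–$o'$ path and $Y$ a set of its arcs. The *ports* of $Y$ are the ends of the maximal subpaths formed by $Y$. A frame *holds* $Y$ if $\Theta$ contains the tokens of $Y$ and $\Pi$ contains its ports.

Let $\mathcal L$ be a list of frames. An *$\mathcal L$-decomposition* of $P$ splits its arc set recursively into two parts until single arcs remain. Each part is given a frame from $\mathcal L$ that holds it. The token sets of two siblings must be disjoint subsets of the token set of their parent. Empty parts are ignored.

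A *state* is a tuple $\sigma=(\Theta,S,T,q,\ell)$ with the following entries:

- $S$ and $T$ are disjoint, nonempty, equally large subsets of $\Pi$ for some $(\Theta,\Pi)\in\mathcal L$;
- $0\le q\le C$ and $1\le\ell\le|V(D)|$.

A *fragment* of this state is a family of walks linking $S$ bijectively to $T$. It has $\ell$ arcs, load $q$, and pairwise distinct tokens from $\Theta$.

Two fragments can be *merged* if $\Theta_1\cap\Theta_2$, $S_1\cap S_2$ and $T_1\cap T_2$ are empty, and concatenating their walks at common ends creates no closed walk. The result has
$$S=(S_1\cup S_2)\setminus(T_1\cup T_2),\qquad T=(T_1\cup T_2)\setminus(S_1\cup S_2).$$
It belongs to every state $(\Theta,S,T,q_1+q_2,\ell_1+\ell_2)$ with $\Theta\supseteq\Theta_1\cup\Theta_2$.

A fragment defines a matching $\mu$ between $S$ and $T$. Let $\chi(\mu)$ be the vector over $\mathrm{GF}(2)$ indexed by the subsets of $S\cup T$ that contain one fixed node. Its entry is $1$ exactly if the subset is a union of pairs of $\mu$.

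**Algorithm 1:** Pricing by Merging

```
for ℓ = 1, ..., |V(D)| do
    for every state σ with ℓ arcs do
        if ℓ = 1, collect the single arcs that are fragments of σ
        else collect all merges of retained fragments that belong to σ
        Scan the collected fragments by nondecreasing cost
        Retain one if its vector χ is independent of those retained for σ
Return a cheapest retained fragment with S = {o}, T = {o'}, q ≥ 1
```

**Lemma 2.** *Let $|\Pi|\le\kappa$ for all frames in $\mathcal L$. There is a set $\mathcal W$ of $o$–$o'$ walks, independent of the costs, with the following properties. Its walks have distinct tokens and load between $1$ and $C$. It contains every simple path of such a load that has at most $|V(D)|$ arcs and an $\mathcal L$-decomposition. Algorithm 1 finds a cheapest walk of $\mathcal W$ in time $2^{O(\kappa)}C^2$ times a polynomial in $|\mathcal L|$ and the size of $D_\Phi$.*

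It remains to find short lists of frames with few ports.

### 3.3. Planar Street Networks

Fix a plane embedding of $G$. Two distinct edges are at *block distance* one if they lie on a common face. In general, their block distance is the least number of such steps between them. The *radius* of a neighborhood system is the largest block distance between a task $f$ and a task in $N_f$.

**Theorem 1.** *For every CARP instance on a plane graph and every integer $\rho\ge1$, there is a route set $\Omega_\rho$, independent of the costs, such that:*

*(a) Every route in $\Omega_\rho$ is an ng-route for every neighborhood system of radius at most $\rho$.*

*(b) Every elementary route that traverses no edge more than twice has the same column as a route in $\Omega_\rho$.*

*(c) For arbitrary reduced service and deadheading costs, a cheapest route in $\Omega_\rho$ can be found in $2^{O(\rho)}|E|^{O(1)}C^2$ time.*

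*Consequently, $z(\Omega^{\rm ng})\le z(\Omega_\rho)\le z(\Omega^{\rm el})$ for all such neighborhood systems.*

**Example 2.** *In the interior of a square grid, $\Theta(\rho^2)$ edges lie within block distance $\rho$ of a given edge. Subdividing streets or adding dead ends increases this number arbitrarily without increasing $\rho$. If node degrees are bounded, neighborhoods that extend over $h$ consecutive edges have radius $O(h)$.*

The difficulty is that the neighborhoods along a route overlap in a chain, which may cover the whole network. If the route is cut at one moment, both sides compete for the tasks of an entire neighborhood. We therefore cut partly in time and partly in space. Whenever the route has passed three mutually distant tasks, planarity yields such a cut with $O(\rho)$ ports and with no token available to both sides.

### 3.4. Branching

Branching on node degrees and edge flows changes only the reduced costs, so Theorem 1 applies directly. The third level of the scheme of Bode and Irnich refers to the service order. A *non-follower* decision forbids consecutive service of two tasks. A *follower* decision requires each service of either task to be adjacent to exactly one service of the other.

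The proof of Theorem 1(b) orders each column as a *plane path*, that is, a traversal that does not cross itself. Some optimal CARP solution consists of plane paths. Branching therefore remains valid if pricing covers the plane paths that obey the decisions taken.

**Corollary 1.** *Suppose that the active follower and non-follower decisions involve $b$ tasks. There is a cost-independent set of routes that obey these decisions and satisfy Theorem 1(a), and that includes all plane paths obeying them. It can be priced in $(b+2)^{O(\rho)}|E|^{O(1)}C^2$ time.*

### 3.5. Euclidean Instances

Let $2\le\Delta\le n$, and let $N_j$ consist of customer $j$ and its $\Delta-1$ nearest customers. Ties are broken arbitrarily.

**Theorem 2.** *For every Euclidean CVRP instance with these neighborhoods, there is a route set $\Omega_\Delta\subseteq\Omega^{\rm ng}$, independent of the reduced costs, such that:*

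*(a) It contains every elementary route that is a shortest tour through the depot and its own customers.*

*(b) For arbitrary reduced arc costs, a cheapest route in $\Omega_\Delta$ can be found in $2^{O(\sqrt\Delta)}n^{O(1)}C^2$ time.*

*Consequently, $z(\Omega^{\rm ng})\le z(\Omega_\Delta)\le z(\Omega^{\rm el})$.*

Pricing is thus pseudo-polynomial for $\Delta=O(\log^2n)$, whereas the bound for labeling requires $\Delta=O(\log n)$. If valid inequalities on edge flows are added, the first inequality persists. The value $z(\Omega_\Delta)$ also remains a valid lower bound, because optimal solutions consist of shortest tours.

## 4. Limits of Faster Pricing

A pricing algorithm *matches* the ng-route relaxation if it returns an ng-route whose reduced cost is at most that of every elementary route. The algorithm of Theorem 1 does so when reduced deadheading costs are nonnegative, which the master program of Section 2.2 guarantees. The algorithm of Theorem 2 does so when reduced costs are Euclidean lengths minus customer prices. The following bounds hold for reduced costs of these kinds.

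**Theorem 3.** *(a) Unless ETH fails, the ng-route relaxation cannot be matched in $2^{o(\rho)}(|E|C)^{O(1)}$ time on plane networks, nor in $2^{o(\sqrt\Delta)}(nC)^{O(1)}$ time on Euclidean instances.*

*(b) With the neighborhoods as part of the input, finding a cheapest ng-route for the CARP is strongly NP-hard on trees, where every neighborhood system has radius at most one.*

## 5. Conclusion

On planar street networks, the effort needed to reach the ng-route bound is controlled by the radius of the neighborhoods. In the Euclidean plane with nearest-customer neighborhoods, it is controlled by the square root of their size. Both results come from strengthening the relaxation and from building routes out of traversal order.

Our frame lists are generous, so the polynomial factors have very high degree, and we make no claim about computation times in practice. Time windows, non-planar networks, and cuts that are not linear in the edge flows are not covered. Lemma 1 holds for every set of stamp functions, and Lemma 2 for every list of frames. Small lists may therefore be of use in heuristic pricing.

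# Appendix

## A. Proofs

### A.1. Stamps and Merging

*Proof of Lemma 1.* Let $\varphi_l$ be the stamp function after the $l$th service, and suppose $e_i=e_j=e$ with $i<j$. The two tokens differ, so $\varphi_{l-1}(e)\ne\varphi_l(e)$ for some $i<l\le j$. Hence $e\notin N_{e_l}$. Since $e\in N_e$, we have $l<j$. □

*Proof of Lemma 2.* Let $\mathcal F(\sigma)$ be the set of fragments that Algorithm 1 would generate for $\sigma$ if it retained everything. Let $\mathcal W$ consist of those with $S=\{o\}$, $T=\{o'\}$ and $q\ge1$. This set is independent of the costs. Its walks have distinct tokens because merged token sets are disjoint.

Consider an $\mathcal L$-decomposition of a simple path. The maximal subpaths of a part form a fragment. Disjoint parts share no start node and no end node, and concatenating them creates no closed walk. Thus each part is the merge of its children. By induction, the path lies in $\mathcal W$.

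A *closure* $\nu$ of a state is a bijection from $T$ to $S$. A fragment with matching $\mu$ *fits* $\nu$ if $\mu\cup\nu$ is a single directed cycle. If $\mu\cup\nu$ has $c$ cycles, then
$$\langle\chi(\mu),\chi(\nu)\rangle=2^{c-1}\bmod 2 .$$
So the product is $1$ exactly if the fragment fits.

We show by induction on $\ell$ that whenever $F\in\mathcal F(\sigma)$ fits $\nu$, so does a retained fragment of $\sigma$ of no greater cost. For $\ell=1$, the fragment $F$ is itself collected. Otherwise it is a merge of $F_1$ and $F_2$, and $\mu_1\cup\mu_2\cup\nu$ is a single directed cycle. Deleting $\mu_1$ leaves paths from $T_1$ to $S_1$. These define a closure that $F_1$ fits. Replace $F_1$ by a retained fragment of no greater cost that fits this closure, and then replace $F_2$ in the same way.

The three matchings still form a single cycle, and this cycle uses $\nu$. The two retained fragments therefore create no closed walk. Their merge is collected and fits $\nu$. The vector of any collected fragment is a sum of vectors of retained fragments that are no more expensive. One of these has product $1$ with $\chi(\nu)$, which completes the induction.

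For $S=\{o\}$ and $T=\{o'\}$, every fragment fits the only closure, so the output is optimal. There are at most $|\mathcal L|\,3^\kappa(C+1)|V(D)|$ states, and each retains at most $2^\kappa$ fragments. Trying all pairs of retained fragments with all target token sets, followed by Gaussian elimination, gives the stated time. □

### A.2. Proof of Theorem 1

Let $N_f$ contain all tasks within block distance $\rho$ of $f$. An ng-route for this system is an ng-route for every smaller one. All distances in this section are block distances, and all drawings are on the sphere.

*Plane paths.* Replace every edge by two parallel *lanes*. The digraph $D$ has a node for each end of each lane. Each lane has deadheading arcs in both directions. The first lane of a required edge also has service arcs in both directions. Turn arcs of cost zero join distinct lane ends at the same vertex. Depot arcs lead from $o$ to the lane ends at the depot and from these to $o'$.

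A *plane path* is an $o$–$o'$ walk representing a route with three properties:

- it alternates between lane arcs and other arcs;
- it uses no lane twice;
- its turns, including the closing turn at the depot, do not cross.

Such a walk is a simple path in $D$, serves no task twice, and can be drawn as a simple closed curve. The next lemma is the well-known existence of non-crossing Euler tours.

**Lemma 3.** *Every elementary route that traverses no edge more than twice has the column of a plane path.*

*Proof.* Put the traversals on distinct lanes, with services on first lanes. The used lanes form a connected graph with even degrees. Pair the used lane ends at each vertex without crossings, so that the number of resulting closed trails is minimum.

Suppose there are several trails. Then some vertex has two consecutive used ends $a,b$ on different trails. Replace their pairs $aa',bb'$ by $ab,a'b'$, which joins the two trails. No other pair separates $a$ from $b$. Hence a pair separating $a'$ from $b'$ would have crossed $aa'$ or $bb'$. The new pairing is therefore non-crossing, a contradiction. Finally, open the single trail at the depot. □

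*Discs and gates.* Let $\Gamma$ be the plane graph with a node in every face and at the midpoint of every edge, in which each midpoint is joined to the faces on its two sides. Block distance is half the distance in $\Gamma$.

For every nonempty set $Q$ of at most five tasks, fix a breadth-first forest in $\Gamma$ with roots $Q$, truncated at depth $4\rho$. Each of its nodes belongs to the tree of a nearest root. An edge and its lanes are *covered* if the midpoint is in the forest, that is, if the edge is within distance $2\rho$ of $Q$.

Thicken the trees to disjoint closed discs that avoid the vertices. Draw the lanes so close to their edges that each covered lane crosses the disc of its tree in one chord, and lanes meet the discs nowhere else. The two ends of a chord are the *gates* of the lane. One of them is designated as its *home*. An *interval* is a set of consecutive gates of one disc. None of these objects depends on a route, and all are computable in polynomial time by walking around the trees.

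For a gate set $J$, let $U(J)$ be the set of tasks whose first lane has its home in $J$. For an interval $I$, let $B(I)$ be the set of lanes with exactly one gate in $I$. Then
$$|B(I)|\le 8\rho+2. \tag{1}$$
Indeed, let $g$ and $g'$ be the first and last gates of $I$. The chord of a lane in $B(I)$ ends at one of them or separates them in the disc. A curve from $g$ to $g'$ that follows the tree meets only lanes of the at most $4\rho+1$ edges on one tree path.

*Positions.* Now let $P$ be a plane path that serves all tasks of $Q$. Outside the discs, its curve consists of disjoint *excursions*, each joining two gates. Give every arc of $P$ a *position*. An arc along a covered lane is placed at the home of that lane. Any other arc belongs to an excursion and is placed at the gate where this excursion starts.

Let $Y(J)$ be the set of arcs with position in $J$. The service arc of a covered task $e$ lies in $Y(J)$ exactly if $e\in U(J)$.

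An excursion *leaves* $J$ if it has exactly one end in $J$. We call $J$ *tame* if it is a union of at most 120 intervals and at most five excursions leave it.

**Lemma 4.** *Let $J$ be tame. Every port of $Y(J)$ other than $o,o'$ is an end of a lane in $B(I)$ for one of the intervals $I$ forming $J$, or an end of one of at most ten further lanes.*

*Proof.* Exactly one of the two arcs of $P$ at such a port has its position in $J$. The lane of the port is covered, since otherwise both arcs have the same position. Let $g$ be its gate on the side of the port. The set $J$ separates the home of the lane from the start of the excursion incident with $g$. So it separates $g$ from one of these two gates. In the first case, the lane has exactly one gate in $J$ and lies in some $B(I)$. In the second case, the excursion leaves $J$, and at most ten lanes touch such excursions. □

**Lemma 5.** *(a) The set of all gates can be split recursively into two tame sets at a time until single gates remain.*

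*(b) Let $A^-,A^0,A^+$ be sets of covered tasks such that no tree meets two of them. Then the gates can be partitioned into tame sets $J^-,J^0,J^+$ with $U(J^*)\cap A^*=\emptyset$ for each $*\in\{-,0,+\}$.*

*Proof.* The curve of $P$ meets all discs. Choose $|Q|-1\le4$ *special* excursions that connect the discs in the pattern of a tree, and call the others *ordinary*. The discs and the thickened special excursions form a single disc.

Walking around this disc lists all gates in at most eight intervals, called *zones*. An end of a special excursion is listed last in the zone that arrives at it. We start the list at the beginning of a zone. The ordinary excursions are disjoint curves in the complementary disc, so their pairs of ends do not interleave in the list.

(a) Call a contiguous part of the list *good* if no ordinary excursion leaves it, except possibly from its last gate. Good parts are tame. The whole list and all single gates are good. A good part with several gates is split as follows:

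- If an ordinary excursion leaves it, split off the last gate.
- Otherwise, if an ordinary excursion joins the first gate to a gate $g$ other than the last, cut after $g$.
- In the remaining case, split off the first gate.

In every case both pieces are good.

(b) Call a gate set *closed* if no ordinary excursion leaves it. Consider two distinct zones joined by at least one ordinary excursion. The ordinary excursions between them are nested. Let $(a,d)$ be the outermost and $(b,c)$ the innermost, so that $a\le b<c\le d$. The *bundle* $[a,b]\cup[c,d]$ is closed, since ends do not interleave.

Different bundles are disjoint. Otherwise two of their intervals would overlap in a common zone, and one would contain an end gate of the other. The excursion at that gate leads to a third zone, which contradicts closedness.

The gates of a zone that lie in no bundle also form a closed set. We have thus partitioned the gates into closed classes, each meeting at most two discs. Each class misses all discs of one of $A^-,A^0,A^+$, and we put it into the corresponding $J^*$. Every zone has been cut into at most 15 intervals, and only special excursions can leave $J^*$. So the three sets are tame. □

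*Stamps and frames.* Let $\Phi$ consist of the functions $i+\mathbf 1_A$, where $1\le i\le|\mathcal T|$ and $A$ is empty or a neighborhood. For a sufficiently large absolute constant $c_0$, let $\mathcal L$ contain all frames of the following form.

- $\Theta$ is a Boolean combination of at most $c_0$ sets of the types $\{(e,s):s\le i\}$ and $\{(e,s):e\in U(I)\}$.
- $\Pi$ is determined by at most $c_0$ stamp functions, $c_0$ sets $B(I)$, and $c_0$ further lanes. It consists of $o$, $o'$, and all ends of these lanes, each combined with each of these functions.

Here $I$ ranges over the intervals for all sets $Q$. Thus $|\mathcal L|=|E|^{O(1)}$, and $\kappa=O(\rho)$ by (1). We show that every plane path $P$ has a lift to $D_\Phi$ with an $\mathcal L$-decomposition.

*Checkpoints.* Let $p_1$ be the first task of $P$. Let $p_{i+1}$ be the first task after $p_i$ at distance more than $2\rho$ from both $p_i$ and $p_{i-1}$. Here and below, undefined checkpoints are ignored. This gives $p_1,\dots,p_m$.

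Cut $P$ immediately before the service arcs of $p_2,\dots,p_m$ into *segments* $X_1,\dots,X_m$. By construction:

(F1) Checkpoints whose indices differ by one or two are more than $2\rho$ apart.

(F2) Every task served in $X_i$ is within $2\rho$ of $p_{i-1}$ or $p_i$.

Put $A_i=N_{p_i}$, $A_{m+1}=\emptyset$, and $\varphi_i=i+\mathbf 1_{A_{i+1}}$. By (F1), the sets $A_{i+1}$ and $A_{i+2}$ are disjoint. So $\varphi_i$ and $\varphi_{i+1}$ both equal $i+1$ on $N_{p_{i+1}}$. We may therefore lift $P$ by using $\varphi_i$ at the heads of the arcs of $X_i$. A service of $e$ in $X_i$ receives stamp $i+1$ if $e\in A_{i+1}$, and stamp $i$ otherwise.

*Cutting the path.* Let $i$ be even with $2\le i<m$, and take $Q=\{p_{i-2},p_{i-1},p_i,p_{i+1}\}$. For $j\in\{i-1,i,i+1\}$, a task of $A_j$ lies in a tree whose root is within $2\rho$ of $p_j$. By (F1), this root is $p_j$, or else $j=i+1$ and the root is $p_{i-2}$. Hence Lemma 5(b) applies to $(A^-,A^0,A^+)=(A_{i-1},A_i,A_{i+1})$. Define
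$$L_i=X_1\cup\dots\cup X_{i-2}\cup\bigl(X_{i-1}\setminus Y(J^-)\bigr)\cup\bigl(X_i\cap Y(J^+)\bigr),$$
$$\Theta_i=\{(e,s):s\le i-2\}\cup\{(e,i-1):e\notin U(J^-)\}\cup\{(e,i):e\in U(J^+)\}.$$

**Lemma 6.** *A service arc of $P$ belongs to $L_i$ if and only if its token belongs to $\Theta_i$.*

*Proof.* Let the arc serve $e$ in $X_j$. For $j\in\{i-1,i\}$, the task $e$ is covered by (F2). It then lies in exactly one of $U(J^-)$, $U(J^0)$, $U(J^+)$.

- Let $j\le i-2$. The arc is in $L_i$. Its stamp is at most $i-2$, or it is $i-1$ and $e\in A_{i-1}$. In the latter case $e\notin U(J^-)$. So the token is in $\Theta_i$.
- Let $j=i-1$. The arc is in $L_i$ exactly if $e\notin U(J^-)$. For $e\notin A_i$ the stamp is $i-1$, and the claim holds. For $e\in A_i$ the stamp is $i$ and $e\notin U(J^0)$. Then $e\notin U(J^-)$ is equivalent to $e\in U(J^+)$.
- Let $j=i$. The arc is in $L_i$ exactly if $e\in U(J^+)$. For $e\notin A_{i+1}$ the stamp is $i$, and the claim holds. For $e\in A_{i+1}$ the stamp is $i+1$ and $e\notin U(J^+)$, so both memberships fail.
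- For $j>i$, both memberships fail. □

A port of $L_i$ other than $o$ is a port of $Y(J^-)$, a port of $Y(J^+)$, or an end of the first lane of $p_{i-1}$, $p_i$ or $p_{i+1}$. It carries one of $\varphi_{i-2},\varphi_{i-1},\varphi_i$. By Lemma 4, some frame of $\mathcal L$ with token set $\Theta_i$ holds $L_i$.

*The decomposition.* The sets $\emptyset\subseteq L_2\subseteq L_4\subseteq\dots\subseteq P$ form a chain. So do their token sets, if we give $\emptyset$ no tokens and $P$ all tokens. Split each member of the chain into its predecessor and the difference, which we call a *stage*.

By Lemma 6, the tokens of a stage $Y$ lie in the difference $\Theta$ of the two token sets. The ports of a difference or intersection of two arc sets are among the ports of those sets. Moreover, $Y$ lies within four consecutive segments, so the ports of all its subsets use at most five stamp functions. In particular, a frame with token set $\Theta$ holds $Y$.

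By (F2), a set $Q$ of at most five checkpoints covers all tasks served in $Y$. Apply Lemma 5(a) to this $Q$. To each gate set $J$ of the recursion, assign the part $Y\cap Y(J)$ and the token set $\{(e,s)\in\Theta:e\in U(J)\}$. Siblings receive disjoint subsets of their parent's token set. Lemma 4 provides frames in $\mathcal L$ for all these parts.

The part of a single gate contains at most one arc along a covered lane, together with arcs of at most one excursion. The latter carry no tokens, because all services in $Y$ are covered. Split off the lane arc, which keeps the token set. Then split off the excursion arcs one by one in their order, with empty token sets. This needs only a bounded number of ports besides those of $Y$, and it completes the decomposition.

*Conclusion.* Let $\Omega_\rho$ be the set of routes represented by $\mathcal W$. Lemma 1 gives (a). Lemmas 2 and 3 give (b) and (c).

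The first inequality of the theorem follows from (a). For the second, suppose that an elementary route traverses an edge at least three times. Removing two deadheadings of this edge leaves a connected Eulerian multigraph, and hence an elementary route. The removed pair is represented by the back-and-forth variable of the master program. Repeating this step and applying (b) turns every solution over $\Omega^{\rm el}$ into one over $\Omega_\rho$ of equal cost. □

### A.3. Proof of Corollary 1

Extend each node of $D_\Phi$ other than $o,o'$ by the last two tasks served. Missing tasks, and tasks outside the $b$ given ones, are recorded as a blank. There are at most $(b+1)^2$ such records. All decisions concerning a service can be checked when the next service is made or the sink is reached. Delete the arcs that violate a decision.

Replace each frame by all frames obtained by attaching one record to each of its nodes other than $o,o'$. This multiplies $|\mathcal L|$ by at most $(b+1)^{2\kappa}$ and leaves $\kappa$ unchanged. A plane path visits each node at most once, so its decomposition carries over if it obeys the decisions. The proofs of Lemmas 1 and 2 apply to the extended network without change. □

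### A.4. Proof of Theorem 2

The nodes of $D$ are $o$, $o'$ and the customers. Every arc entering a customer serves that customer. Fix an elementary route $P$ that is a shortest tour through its points.

We use the packing property of shortest tours, which follows from (PP1) and (PP2) in de Berg *et al.* (2023): *for every axis-parallel square, only $O(1)$ tour edges have an endpoint in the square and are at least as long as its side.*

*Splits.* Let $Z$ be a set of $m$ customers and $j\in Z$. Order $Z$ as $v_1,\dots,v_m$ by distance from $j$, breaking ties by index. A *split* of $Z$ is a triple $(j,h,R)$ with $1\le h\le m$, $R\subseteq Z$, and
$$\sum_{v_i\in R}w_i\le c_1\sqrt m,\qquad w_i=\Bigl\lceil\bigl(1+|i-h|/\sqrt m\bigr)^{1/2}\Bigr\rceil .$$
Here $c_1$ is a sufficiently large absolute constant. The *sides* of the split are $\{v_1,\dots,v_h\}$ and the rest of $Z$. The split is *valid* if $R$ contains both ends of every edge of $P$ between the sides.

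Clearly $|R|\le c_1\sqrt m$. Since $\sum_ie^{-w_i}=O(\sqrt m)$, the number of splits is at most
$$m^2e^{c_1\sqrt m}\prod_i(1+e^{-w_i})=2^{O(\sqrt m)}. \tag{2}$$
They can be enumerated by backtracking, without knowledge of $P$.

The next lemma is a variant of the separator of de Berg *et al.* (2023). We prove it because we need to prescribe the center and the scale.

**Lemma 7.** *(a) For all $j\in Z$ and $r>0$, there are $t\in[r,2r]$ and a valid split whose first side consists of the customers of $Z$ within distance $t$ of $j$.*

*(b) If $m\ge2$, some valid split has at most $71m/72$ customers on each side.*

*Proof.* (a) Choose $t$ uniformly in $[r,2r]$. Apply the weak-type Hardy–Littlewood maximal inequality to the counting measure of the $m$ distances from $j$. It shows that, with probability at least $2/3$, the interval $[t-xr,t+xr]$ contains $O(mx)$ of these distances simultaneously for all $x>0$.

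Consider the at most $m$ tour edges $a$ with both ends in $Z$ and some end within $2r$ of $j$. Put $x_a=\min\{1,|a|/r\}$. The ends of $a$ lie on different sides with probability at most $x_a$. Hence the sum of $(1+x_a\sqrt m)^{1/2}$ over the edges between the sides has expectation at most
$$\sum_a x_a(1+x_a\sqrt m)^{1/2}.$$
Edges with $x_a\le1/\sqrt m$ contribute $O(\sqrt m)$.

For $0<x\le1$, cover the disc of radius $2r$ by $O(x^{-2})$ squares of side $xr$. The packing property shows that $O(x^{-2})$ edges have $x_a\ge x$. For $k\ge0$, the edges with $2^k<x_a\sqrt m\le2^{k+1}$ therefore contribute
$$O(m4^{-k})\cdot O(2^{3k/2}/\sqrt m)=O(2^{-k/2}\sqrt m).$$
The expectation is thus $O(\sqrt m)$. By Markov's inequality, the sum is $O(\sqrt m)$ with probability at least $2/3$.

Fix a value $t$ for which both events occur. An edge $a=v_iv_l$ with $i\le h<l$ then has $l-i=O(mx_a)$. So both its ends have weight $O((1+x_a\sqrt m)^{1/2})$, and we may take these ends as $R$.

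(b) For $m\le72$, take $h=1$ and $R=Z$. Otherwise let $k=\lceil m/72\rceil\ge2$. Choose a smallest closed disc that is centered at a customer $j\in Z$ and contains at least $k$ customers of $Z$. Let $r>0$ be its radius.

The concentric disc of radius $2r$ is covered by 36 squares of diameter less than $r$. By minimality, each contains at most $k-1<m/72$ customers of $Z$. The split from (a) therefore has $m/72\le h<m/2$. □

*Neighborhoods.* Let $r_j$ be the largest distance from $j$ to a member of $N_j$. Put $Z_j=N_j\cup\{f:j\in N_f\}$. The following lemma uses standard cone arguments, known from nearest-neighbor graphs (Miller *et al.*, 1997) and from Besicovitch's covering theorem.

**Lemma 8.** *(a) $|Z_j|\le8\Delta$.*

*(b) Among any 500 customers, none of which lies in the neighborhood of another, there are two with $|jj'|>2r_j+r_{j'}$.*

*Proof.* (a) Divide the plane into seven equal cones with apex $j$. In each cone, consider the customers $f\ne j$ with $j\in N_f$, and take one farthest from $j$. The opening angle is below $60^\circ$, so all the others are strictly closer to this $f$ than $j$ is. They therefore lie in $N_f$. Thus each cone contributes at most $\Delta$ customers.

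(b) Any two of the customers satisfy $|ff'|\ge\max\{r_f,r_{f'}\}$. Let $j$ have the smallest radius $r$. By comparing areas of discs of radius $r/2$, at most $21^2=441$ of the customers lie within $10r$ of $j$.

Two of the others, $f$ and $j'$, lie in a common cone with apex $j$ and angle $30^\circ$. Name them so that $10r<|jf|\le|jj'|$. Then
$$r_{j'}\le|fj'|\le|jj'|-|jf|+2|jf|\sin15^\circ<|jj'|-2r. \qquad\square$$

*Rounds.* Divide the customer sequence of $P$ into *rounds*. A customer is a *checkpoint* if it lies in no set $Z_p$ of an earlier checkpoint $p$ of the current round. A round ends with its 500th checkpoint. Let rounds $1,\dots,k$ be complete, and let round $k+1$ be the possibly empty remainder. The union $Z^i$ of the sets $Z_p$ of round $i$ contains all customers of that round, and $|Z^i|=O(\Delta)$.

For $i\le k$, take checkpoints $j,j'$ of round $i$ as in Lemma 8(b). Apply Lemma 7(a) to $Z^i$, $j$ and $r_j$. This gives a set $R_i$ and a closed disc that contains $N_j$ and is disjoint from $N_{j'}$.

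Let $a_i$ be the earlier and $b_i$ the later of $j,j'$ on $P$. Let $A_i$ be the set of all customers on the same side of the circle as $b_i$, where points on the circle count as inside. Then
$$N_{a_i}\cap A_i=\emptyset,\qquad N_{b_i}\subseteq A_i .$$
We may therefore lift $P$ as follows. Start with the constant stamp function $1$. Switch from $i$ to $i+\mathbf 1_{A_i}$ on entering $a_i$, and to the constant $i+1$ on entering $b_i$.

Accordingly, let $\Phi$ consist of the functions $i+\mathbf 1_A$, where $1\le i\le n+1$ and $A$ is empty or one side of a circle centered at a customer. Then $|\Phi|=O(n^3)$.

*The decomposition.* Let $L_i$ be the set of arcs whose token has stamp at most $i$. Give it all tokens with stamp at most $i$. For $i\le k$, it contains all arcs up to $a_i$, and the arcs between $a_i$ and $b_i$ that enter customers outside $A_i$. Its ports are therefore $o$ and members of $R_i$. The set $L_{k+1}$ is $P$ without its last arc.

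Give $P$ the token set of $L_{k+1}$, and split off the last arc with an empty token set. With $L_0=\emptyset$, split each $L_i$ into $L_{i-1}$ and the stage $L_i\setminus L_{i-1}$. This stage serves only customers of $Z=Z^{i-1}\cup Z^i$, where $Z^0=\emptyset$. Its nodes carry at most three stamp functions.

Split $Z$ recursively by Lemma 7(b). To a resulting set $Z'$, assign the arcs of the stage that enter $Z'$, and the token set $Z'\times\{i\}$. A singleton receives at most one arc.

Let $v$ be a port of such a part that is not a port of the stage. Then both arcs at $v$ lie in the stage. So $v$ and its successor lie in $Z$, and exactly one of them lies in $Z'$. One of the splits leading to $Z'$ separates them, and $v$ belongs to its set $R$.

*The frames.* Each frame used above is determined by the following data:

- the index $i$, at most three stamp functions, and the last customer;
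- at most 1000 checkpoints, which define $Z^{i-1}$ and $Z^i$;
- at most one split of each of these two sets;
- a chain of splits from $Z$ to $Z'$, each shrinking the set by a factor of at most $71/72$.

Its token set is $Z'\times\{i\}$, the set of tokens with stamp at most $i$, or the empty set. Its node set consists of $o$, $o'$, the last customer and the members of all chosen sets $R$, the customers being combined with the chosen stamp functions.

Let $\mathcal L$ contain the frames for all choices of these data. The square roots of the set sizes along a chain sum to $O(\sqrt\Delta)$. Hence $\kappa=O(\sqrt\Delta)$, and $|\mathcal L|=2^{O(\sqrt\Delta)}n^{O(1)}$ by (2).

Lemmas 1 and 2 now give a set $\Omega_\Delta\subseteq\Omega^{\rm ng}$ with properties (a) and (b). Replacing an elementary route by a shortest tour through the same customers preserves its set-partitioning coefficients and does not raise its cost. This proves the inequalities. □

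### A.5. Proof of Theorem 3

(a) Unless ETH fails, Hamiltonicity of $n$-vertex induced subgraphs of the square grid cannot be decided in $2^{o(\sqrt n)}$ time (de Berg *et al.*, 2020). Let $G_0$ be such a graph, connected and with $n\ge3$. Make one vertex the depot. In both reductions every neighborhood contains all tasks, so every ng-route is elementary.

For the Euclidean case, make the other vertices customers with unit demand and price $n+1$. Put $C=\Delta=n-1$. An elementary route has reduced cost at most $n-(n+1)(n-1)$ exactly if it visits all customers in unit steps. A matching algorithm thus returns a Hamiltonian cycle whenever one exists.

For the network case, let the edges of $G_0$ be non-required with cost one. Attach to each vertex a required pendant edge with unit demand, deadheading cost zero, and reduced service cost $-(n+1)$. Put $C=n$. An elementary route of reduced cost at most $n-n(n+1)$ exists exactly if $G_0$ is Hamiltonian.

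It remains to show that the radius is $O(\sqrt n)$. Suppose that a face is at distance $k\ge1$ from the outer face in the dual of $G_0$. For each $l<k$, the edges between faces at distances $l$ and $l+1$ contain a cycle enclosing this face. These $k$ cycles are edge-disjoint.

A horizontal ray from the center of a unit cell in the face meets all of them, in distinct edges. The $i$th cycle that it meets therefore has length at least $i$. Hence $k(k+1)/2\le2n$, and all block distances are $O(\sqrt n)$.

(b) We reduce from Exact Cover by 3-Sets (Garey and Johnson, 1979), with $3k$ elements and $k\ge2$. Join the depot to a second vertex by a non-required edge of cost $(k-1)/2$. Attach a required pendant edge to the depot for each element, and one to the second vertex for each triple.

Pendant edges have unit demand and deadheading cost zero. Their reduced service cost is $-1$ for elements and $2$ for triples. The neighborhood of an element contains all tasks. The neighborhood of a triple contains all tasks except its three elements. Put $C=7k$.

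If an exact cover exists, serve all elements, then the triples of the cover, and then all elements again. This ng-route has reduced cost $-3k-1$.

Conversely, consider any ng-route. First services of elements earn at most $3k$. Divide the services of triples into maximal runs in the task sequence. A run of $s$ services costs at least $2s+k-1$, including the trips over the connecting edge.

Charge each repeated service of an element to a run that covers it and lies after its preceding service. A run is charged at most once per element. A run covering $u\le\min\{3s,3k\}$ elements thus has a net gain of at most $u-2s-k+1$. This is positive only if $s=k$ and $u=3k$. So a reduced cost below $-3k$ requires an exact cover. All numbers are polynomially bounded, and a tree has only one face. □
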